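# Uncertainty relations for higher moments and tails of steady-state Langevin currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermodynamic uncertainty relation bounds the variance of a current by entropy production, and the currents that attain it are Gaussian. We show that these Gaussian currents are also nearly extremal for higher moments and tails. We consider overdamped Langevin steady states with smooth coefficients, nondegenerate noise and mild integrability, in any dimension and at any observation time. For every $p\ge4$, entropy production bounds from below the $p$th moment of relative deviations in the direction of the mean current. The bound is within a factor $5/4$ of the optimum. We also bound from below the mean-square excess of a fluctuation over a large threshold, with the optimal leading exponent. Both results follow from a finite perturbation whose likelihood ratio has moments of order up to $4/3$ controlled by the mean entropy production.

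## I. Introduction

The thermodynamic uncertainty relation (TUR) states that a precise current requires large dissipation [1–4]. Hasegawa and Van Vu [5] identified it as the Cramér–Rao inequality for the virtual perturbation of Dechant and Sasa [6], and derived its equality condition. Later work sharpened the variance bound and clarified its saturation [7,8], and exact finite-time fluctuation-response relations are now available [9].

Less is known beyond the variance. Entropy production bounds the generating function of a current [3,4,6,10], but arbitrarily rare events can account for such a bound, so it does not control a given higher moment. The $p$-norm relations of Ref. [11] use dynamical activity as the cost, and the concentration inequalities of Ref. [12] bound tails from above. The Chapman–Robbins inequality of Ref. [5] allows finite perturbations, but its cost is a Pearson divergence, which dissipation does not control in general [13].

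Here we obtain lower bounds on individual higher moments and on mean-square tails that involve only the mean current and the mean entropy production. They hold for the overdamped steady states specified in Sec. II. Theorem 1 treats one-sided moments of order $p\ge4$ and is optimal up to a factor $5/4$ for central moments. Theorem 2 treats two-sided tails and has the optimal leading exponent. To our knowledge, neither bound was known.

We borrow the Hölder form of the information inequality from Barankin [14], dynamics with prescribed density and current from large deviation theory [15], and the energy estimate for Feynman–Kac semigroups from Wu [16]. The new ingredient is the choice of the perturbed density, which is obtained by smoothing the local entropy production rate.

## II. Model

We consider the Itô Langevin equation

$$
dx=A(x)\,dt+\sqrt2\,C(x)\,dW \tag{1}
$$

on $\mathbb R^N$ or an $N$-dimensional torus. The coefficients are smooth, $B=CC^\top$ is positive definite, and all variables are even under time reversal. The process is stationary with density $P>0$ and is observed during $[0,T]$. We write $\langle\cdot\rangle$ for the steady-state expectation, $\|X\|_p=\langle|X|^p\rangle^{1/p}$, $X_+=\max(X,0)$, and $|v|_B^2=v^\top Bv$.

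The probability current is $J=AP-\nabla\cdot(BP)$, and $\nu=J/P$ is the local mean velocity. The generator of Eq. (1) is

$$
\mathcal L=\mathcal S+\nu\cdot\nabla,\qquad \mathcal Sf=P^{-1}\nabla\cdot(PB\nabla f).
$$

The local entropy production rate and the total entropy production are

$$
\sigma=\nu^\top B^{-1}\nu,\qquad \Sigma=T\langle\sigma\rangle .
$$

For a smooth field $\Lambda$, the generalized current and its mean are

$$
\Theta=\int_0^T\Lambda(x_t)^\top\circ dx_t,\qquad \jmath=\langle\Theta\rangle=T\int\Lambda\cdot J\,dx .
$$

Throughout the paper we assume

$$
0<\Sigma<\infty,\qquad \langle\operatorname{tr}B\rangle<\infty,\qquad \langle|\Lambda|_B^2\rangle<\infty,\qquad \jmath>0 . \tag{2}
$$

The finiteness conditions are automatic on a torus. If $\jmath<0$, we replace $\Lambda$ by $-\Lambda$.

Define $s=\jmath\sqrt{2/\Sigma}$. The TUR and the known bound on the generating function [3–5] read

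$$
\operatorname{Var}[\Theta]\ge s^2,\qquad \langle e^{\lambda(\Theta-\jmath)}\rangle\ge e^{\lambda^2s^2/2}\quad(\lambda\in\mathbb R). \tag{3}
$$

## III. Barankin inequality

### A. Derivation of uncertainty relation

**Theorem 1.** *Under the assumptions of Sec. II, for all real $p\ge4$, $y\ge0$ and $\theta>0$,*

$$
\|(\Theta-y)_+\|_p\ \ge\ \big[(1+\theta)\jmath-y\big]\exp\left[-\frac{\theta^2\Sigma}{4(p-1)}\right]. \tag{4}
$$

*In particular,*

$$
\frac{\langle(\Theta-\jmath)_+^p\rangle}{\jmath^{\,p}}\ \ge\ \left[\frac{2(p-1)}{e\,\Sigma}\right]^{p/2}. \tag{5}
$$

The perturbation of Refs. [5,6] does not give this result. It adds $\theta\nu$ to the drift, which preserves $P$ and multiplies $J$ by $1+\theta$. By Girsanov's theorem, the $q$th moment of its likelihood ratio is the left-hand side of

$$
\left\langle\exp\left[\frac{q(q-1)\theta^2}{4}\int_0^T\sigma(x_t)\,dt\right]\right\rangle_{q\theta}\ge\exp\left[\frac{q(q-1)\theta^2\Sigma}{4}\right], \tag{6}
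$$

where the subscript denotes the steady state with drift $A+q\theta\nu$. Equation (6) is Jensen's inequality, and we need a bound in the opposite direction. We obtain it by moving probability toward regions of large $\sigma$, where the extra current then needs a smaller extra velocity.

In the proofs of both theorems we replace $\sigma$ by $\sigma+\varepsilon$, with $\varepsilon>0$, and redefine $\Sigma$ and $s$ accordingly. We use only $\sigma\ge\varepsilon$ and $\sigma\ge\nu^\top B^{-1}\nu$, and let $\varepsilon\to0$ at the end.

Fix $\theta>0$ and put

$$
k=\theta^2\langle\sigma\rangle,\qquad \kappa=\theta\sqrt{\Sigma/2}.
$$

The construction has a parameter $\gamma$. We use $\gamma=0$ for Theorem 1 and $\gamma=3/8$ for Theorem 2.

**Lemma 1** (Appendix B). *For $\gamma\in\{0,3/8\}$ there is a smooth function $U\ge\varepsilon/k$ such that*

$$
kU-\frac32\mathcal SU+\gamma\frac{|\nabla U|_B^2}{U}=\sigma, \tag{7}
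$$

$$
k\langle U\rangle+\gamma\left\langle\frac{|\nabla U|_B^2}{U}\right\rangle\le\langle\sigma\rangle . \tag{8}
$$

Define

$$
\rho=\frac{\sqrt U}{1+\sqrt U},\qquad r=(1+\theta)\rho,\qquad G=\nabla\ln\rho+\Big(\frac1\rho-1\Big)B^{-1}\nu .
$$

As a function of $U$, $\rho^2$ has derivative $(1+\sqrt U)^{-3}$, so it is increasing and concave. Equation (8) gives $\langle U\rangle\le\theta^{-2}$. Jensen's inequality therefore yields

$$
\|r\|_2\le1 . \tag{9}
$$

We perturb the drift to $A+BG$. The probability current of the unnormalized density $rP$ is then

$$
(A+BG)rP-\nabla\cdot(BrP)=rJ+r\Big(\frac1\rho-1\Big)J=(1+\theta)J .
$$

This field is divergence-free, so $rP$ is invariant (Appendix A). The perturbed path measure started from $rP$ has density $Z_T$ relative to the original one, where

$$
Z_t=r(x_0)\,e^{M_t-[M]_t/2},\qquad dM_t=\frac{1}{\sqrt2}G^\top C\,dW_t,\qquad d[M]_t=\frac12|G|_B^2\,dt .
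$$

Invariance and the formula for the mean current give

$$
\langle Z_t\mid x_t\rangle=r(x_t),\qquad \langle Z_T\rangle\le1,\qquad \langle Z_T\Theta\rangle=(1+\theta)\jmath . \tag{10}
$$

The mean current thus responds exactly as it does to the usual perturbation. The inequality in Eq. (6), however, is reversed.

**Lemma 2** (Appendix C). *Suppose that $\gamma=0$ and $1<q\le4/3$, or that $\gamma=3/8$ and $1<q\le13/12$. Then*

$$
\langle Z_T^q\rangle\le\exp\left[\frac{q(q-1)\theta^2\Sigma}{4}\right]=e^{q(q-1)\kappa^2/2}. \tag{11}
$$

*Proof of Theorem 1.* Take $\gamma=0$ and $q=p/(p-1)\le4/3$. Since $Z_T\ge0$ and $y\ge0$, Eq. (10) and Hölder's inequality give

$$
(1+\theta)\jmath-y\le\langle Z_T(\Theta-y)\rangle\le\|Z_T\|_q\,\|(\Theta-y)_+\|_p .
$$

Because $q-1=1/(p-1)$, Eq. (11) yields Eq. (4). Choosing $y=\jmath$ and $\theta^2=2(p-1)/\Sigma$ yields Eq. (5). ∎

### B. Relation to the equality condition and earlier bounds

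The exact equality condition of Ref. [5] requires constant $\sigma$ and $\Lambda\propto B^{-1}\nu$. For $\Lambda=B^{-1}\nu$, conversion to Itô form and $\nabla\cdot J=0$ give

$$
d\Theta=\sigma\,dt+\sqrt2\,\Lambda^\top C\,dW .
$$

The quadratic variation rate is $2\sigma$. For constant $\sigma$, the current is therefore distributed as $\jmath+s\xi$, with $\xi$ standard normal. Stirling's bound $\Gamma(n+1)\le\sqrt{2\pi n}\,(n/e)^ne^{1/(12n)}$, at $n=(p-1)/2$, gives

$$
\langle\xi_+^p\rangle=\frac{2^{p/2-1}}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big)\le\sqrt{\frac e2}\;e^{1/[6(p-1)]}\Big(\frac{p-1}e\Big)^{p/2}<\frac54\Big(\frac{p-1}e\Big)^{p/2} \tag{12}
$$

for $p\ge4$. Hence Eq. (5) becomes false if its right-hand side is multiplied by $5/4$, for every $p\ge4$ and every $\Sigma$. By comparison, the TUR and Jensen's inequality give only $\langle|\Theta-\jmath|^p\rangle\ge s^p$, which is smaller by the factor $[(p-1)/e]^{p/2}$.

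Theorem 1 also implies the TUR with its exact constant when $\langle\Theta^4\rangle<\infty$. Apply Eq. (4) to the summed current of $n$ independent copies of the system, with $p=4$, $y=0$ and $\theta=6/(n\Sigma)$. Taking fourth powers and dividing by $(n\jmath)^4$ gives

$$
1+\frac{6\operatorname{Var}[\Theta]}{n\jmath^2}+O(n^{-2})\ \ge\ 1+\frac{12}{n\Sigma}+O(n^{-2}).
$$

The limit $n\to\infty$ yields $\operatorname{Var}[\Theta]/\jmath^2\ge2/\Sigma$.

In the other direction, the two bounds in Eq. (3) do not imply Eq. (5). Consider a fluctuation that equals $\pm s$ with probability $(1-\zeta)/2$ each, and is otherwise a symmetrized lognormal variable of variance $s^2$. Its variance is $s^2$ and its generating function is infinite for $\lambda\neq0$, so Eq. (3) holds. As $\zeta\to0$, its one-sided fourth moment tends to $s^4/2$, whereas Eq. (5) requires at least $9s^4/e^2$. For small $\zeta$ it also violates Theorem 2 below.

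### C. Example: Particle on a ring

Equation (5) gives a family of lower bounds on entropy production:

$$
\Sigma\ge\Sigma_p\equiv\frac{2(p-1)\jmath^2}{e\,\|(\Theta-\jmath)_+\|_p^2},\qquad p\ge4 .
$$

Consider $dx=v\,dt+\sqrt2\,dW$ on a ring of length $2\pi$, with $v>0$ and $\Lambda=1+b\cos x$. Then $\jmath=vT$, $\Sigma=v^2T$, and

$$
\Theta=\Delta x+b(\sin x_T-\sin x_0),
$$

where the displacement $\Delta x$ is Gaussian and independent of the uniformly distributed $x_0$. It follows that

$$
\operatorname{Var}[\Theta]=2T+b^2(1-e^{-T}\cos vT).
$$

For large $b$, the TUR recovers an arbitrarily small fraction of $\Sigma$. In contrast, $\|(\Theta-\jmath)_+\|_p\le s\|\xi_+\|_p+2|b|$. Equation (12) then shows that $\Sigma_p\to\Sigma$ as $p\to\infty$, for every fixed $b$ and $T$.

## IV. Tail inequality

### A. Derivation of uncertainty relation

We now return to the mean square and show that part of it must come from beyond any given threshold.

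**Theorem 2.** *There is a universal constant $c_0$ such that, under the assumptions of Sec. II and for all $z\ge2$,*

$$
\big\langle(|\Theta-\jmath|-zs)_+^2\big\rangle\ \ge\ s^2\exp\left[-\frac{z^2}2-c_0\,z\sqrt{\ln z}\right]. \tag{13}
$$

The coefficient $1/2$ is optimal. For the Gaussian currents of Sec. III B, the left-hand side is

$$
s^2\sqrt{2/\pi}\int_0^\infty u^2e^{-(z+u)^2/2}\,du\le s^2e^{-z^2/2}.
$$

To prove the theorem, we stop the likelihood ratio at a level $K$ and replace the remainder by a small variable with the same effect on the current. The replacement conditions on the present state, as in Gyöngy's Markovian projection [17].

*Proof.* Put $Y=\Theta-\jmath$, and let $\Delta^2$ be the left-hand side of Eq. (13). We may assume $\|Y\|_2<\infty$. Since $\Delta$ is nonincreasing in $z$, it suffices to treat $z$ above a universal constant and then enlarge $c_0$. Every square-integrable $V$ satisfies

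$$
\langle VY\rangle\le zs\|V\|_1+\Delta\|V\|_2 . \tag{14}
$$

Use the construction of Sec. III A with $\gamma=3/8$, choosing $\theta$ so that $\kappa=z+3$. Equation (10) gives

$$
\langle Z_TY\rangle\ge\theta\jmath=\kappa s . \tag{15}
$$

We have $r^2\le(1+\theta)^2U$ and

$$
|\nabla\ln\rho|_B^2\le\frac{|\nabla U|_B^2}{4U^2},\qquad \frac12|G|_B^2\le|\nabla\ln\rho|_B^2+\frac\sigma U .
$$

Equation (8) gives $\langle|\nabla U|_B^2/U\rangle\le\frac83\langle\sigma\rangle$, and therefore

$$
T\langle|\nabla r|_B^2\rangle\le\tfrac23(1+\theta)^2\Sigma,\qquad \tfrac T2\langle r^2|G|_B^2\rangle\le\tfrac53(1+\theta)^2\Sigma . \tag{16}
$$

*Step 1: Stopping.* Set

$$
\delta=\frac{5\sqrt{\ln\kappa}}{\kappa},\qquad K=e^{(1/2+\delta)\kappa^2},\qquad \tau=\min\big(T,\inf\{t:Z_t\ge K\}\big).
$$

We take $z$ large enough that $\delta\le1/12$. By continuity, either $Z_\tau\le K$ or $Z_\tau=r(x_0)$. Optional stopping and Eq. (9) give

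$$
\|Z_\tau\|_1\le1,\qquad \|Z_\tau\|_2^2\le K+1 . \tag{17}
$$

*Step 2: Replacing the remainder.* Let $Y_t$ be the conditional expectation of $Y$ given the path up to time $t$. By the Markov property, $Y_t$ is the current accumulated up to $t$ plus a function $\varphi(t,x_t)$. This function solves a backward Kolmogorov equation with a smooth source, so it is smooth for $t<T$. Hence

$$
dY_t=\sqrt2\,w(t,x_t)^\top C\,dW_t,\qquad w=\Lambda+\nabla\varphi .
$$

Under the measure weighted by $Z_T$, the process $Y_t$ acquires the drift $w^\top BG$. This drift is integrable by Eq. (16) and the Cauchy–Schwarz inequality. The martingale part remains square-integrable because $r\le1+\theta$.

Define

$$
f_t(x)=\langle Z_t\mathbf 1_{t>\tau}\mid x_t=x\rangle,\qquad X=\int_0^Tf_t(x_t)\,dM_t .
$$

By Eq. (10), $0\le f_t\le r$, so $X$ is square-integrable by Eq. (16). Since $w^\top BG$ depends only on $(t,x_t)$,

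$$
\langle(Z_T-Z_\tau)Y\rangle=\langle Z_T(Y-Y_\tau)\rangle=\int_0^T\langle f_t\,w^\top BG\rangle\,dt=\langle XY\rangle . \tag{18}
$$

The last equality is the Itô isometry. Let $R=(14\kappa^3)^2$. Write $X=X_1+X_2$, where $X_1$ is the integral over times with $r(x_t)\le R$ and $X_2$ is the rest.

*Step 3: Estimating $X_1$.* Under the weighted measure, $\ln Z_t$ has drift $|G|_B^2/4$. Its martingale part is square-integrable by Eq. (16), because $r$ is bounded away from zero. Using $f_t^2\le Rf_t$ where $r\le R$, we obtain

$$
\langle X_1^2\rangle\le\frac R2\int_0^T\langle f_t|G|_B^2\rangle\,dt=2R\left\langle Z_T\ln\frac{Z_T}{Z_\tau}\right\rangle .
$$

The logarithm vanishes if $\tau=T$, and $Z_\tau\ge K$ otherwise. The inequality $\ln u\le u^\delta/\delta$ and Lemma 2 with $q=1+\delta$ give

$$
\langle X_1^2\rangle\le\frac{2R}\delta K^{-\delta}\langle Z_T^{1+\delta}\rangle\le\frac{2R}{\delta}e^{-\delta^2\kappa^2/2}=\frac{2R}\delta\kappa^{-25/2}\le\kappa^{-2}. \tag{19}
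$$

*Step 4: Estimating $X_2$.* If $\theta<1$, then $r<2$ and $X_2=0$. Suppose $\theta\ge1$. Then $(1+\theta)^2\Sigma\le8\kappa^2$ and $\Sigma\le2\kappa^2$. Equation (16) and $|\nu\cdot\nabla r|\le\sqrt\sigma\,|\nabla r|_B$ give

$$
\langle X_2^2\rangle\le14\kappa^2,\qquad T\langle|\nabla r|_B^2\rangle\le\tfrac{16}3\kappa^2,\qquad T\langle|\nu\cdot\nabla r|\rangle\le4\kappa^2 .
$$

Apply the decomposition (A1) with $\Lambda=\nabla r$, and use Doob's inequality for its two martingales. This yields

$$
\Big\langle\sup_{t\le T}r(x_t)\Big\rangle\le1+\frac52\sqrt{2T\langle|\nabla r|_B^2\rangle}+4\kappa^2\le14\kappa^2 .
$$

The variable $X_2$ vanishes unless this supremum exceeds $R$, an event of probability at most $14\kappa^2/R$. By the Cauchy–Schwarz inequality,

$$
\|X_2\|_1\le\frac{14\kappa^2}{\sqrt R}=\frac1\kappa,\qquad \|X_2\|_2\le4\kappa . \tag{20}
$$

*Step 5: Combining the estimates.* Take $V=Z_\tau+X_1+X_2$ in Eq. (14). Equations (15) and (17)–(20) give

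$$
\kappa s\le zs\Big(1+\frac2\kappa\Big)+\big(\sqrt{K+1}+5\kappa\big)\Delta .
$$

Since $\kappa=z+3$, we conclude that

$$
\Delta\ge\frac{s}{\sqrt{K+1}+5\kappa},\qquad \ln K=\frac{\kappa^2}{2}+5\kappa\sqrt{\ln\kappa}.
$$

This proves Eq. (13). ∎

### B. Example: Shear flow

Theorem 1 concerns deviations above the mean, and Theorem 2 uses the second power. The following example shows that the direction cannot be reversed and the power cannot be lowered.

On a two-dimensional torus, let

$$
dx_1=u(x_2)\,dt+\sqrt2\,dW_1,\qquad dx_2=\sqrt{2D}\,dW_2,\qquad \Lambda=(u,0)^\top .
$$

The smooth function $u$ is supported on an arc occupying a fraction $\zeta$ of the circle. The steady state is uniform, $\jmath=\Sigma=T\langle u^2\rangle$, and $s^2=2\Sigma$. Given the path of $x_2$, the current is Gaussian with mean $\int_0^Tu^2dt$ and variance twice that mean. In particular, $\langle e^{-\Theta}\rangle=1$.

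First fix $T$ and $\Sigma$, and let $\zeta\to0$ and $D\to0$. Then $\Theta\to0$ in probability, while its negative part has uniformly exponential tails. Hence

$$
\frac{\langle(\jmath-\Theta)_+^p\rangle}{s^p}\to\Big(\frac\Sigma2\Big)^{p/2}.
$$

Since $\Sigma$ can be arbitrarily small, Eq. (5) fails for deviations below the mean, whatever positive constant is used.

Next fix $u$ and $D$, and let $T\to0$. Then $\langle\Theta^2\rangle/s^2\to1$ and $\jmath/s\to0$, while the probability that $\Theta\ne0$ is at most $\zeta+o(1)$. For $0<p<2$, Hölder's inequality gives

$$
\limsup_{T\to0}\frac{\langle|\Theta-\jmath|^p\rangle}{s^p}\le\zeta^{1-p/2}.
$$

Thus no positive universal multiple of $s^p$ bounds a moment of order $p<2$ from below, even without a threshold.

## V. Conclusion

For the overdamped steady states of Sec. II, the Gaussian currents that saturate the TUR minimize every upper central moment of order $p\ge4$, at fixed mean and dissipation, up to a factor $5/4$. They also determine the fastest possible decay of mean-square tails, to leading exponential order. We have not determined whether the exact Gaussian constant holds in Eq. (5), or whether Eq. (4) extends to $2\le p<4$.

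## Appendix A: Stationary diffusions and their currents

We collect the standard facts used above. Let $\tilde A$ be a smooth drift. Let $\mu$ be a smooth, positive, integrable function whose current $\tilde J=\tilde A\mu-\nabla\cdot(B\mu)$ is divergence-free. If $\mu\operatorname{tr}B$ and $|\tilde J|$ are integrable, then the diffusion does not explode and $\mu$ is invariant [18]. Its time reversal is the diffusion with density $\mu$ and current $-\tilde J$.

These conditions hold for $(\mu,\tilde J)=(P,J)$ and for $(rP,(1+\theta)J)$, because $r$ is bounded and

$$
\int|J|\,dx\le\langle\operatorname{tr}B\rangle^{1/2}\langle\sigma\rangle^{1/2}.
$$

Since neither process explodes, Girsanov's theorem shows that $Z_t$ is a martingale and is the density of the perturbed path measure.

The Itô drift of a current is $[\Lambda\cdot\tilde J+\nabla\cdot(\mu B\Lambda)]/\mu$. Time reversal changes the signs of both $\tilde J$ and the Stratonovich integral. Subtracting the forward and backward Itô representations gives the Lyons–Zheng decomposition [19]:

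$$
\int_0^t\Lambda^\top\circ dx=\frac12M^{\mathrm f}_t-\frac12\big(M^{\mathrm b}_T-M^{\mathrm b}_{T-t}\big)+\int_0^t\frac{\Lambda\cdot\tilde J}{\mu}(x_{t'})\,dt' . \tag{A1}
$$

Here $M^{\mathrm f}$ and $M^{\mathrm b}$ are martingales in forward and reversed time, each with quadratic variation rate $2|\Lambda|_B^2$. Under Eq. (2), every term is integrable for both processes. The integral of $\Theta$ against the path measure started from $\mu$ is therefore $T\int\Lambda\cdot\tilde J\,dx$, as used in Eq. (10).

## Appendix B: Proof of Lemma 1

Put $\alpha=1-2\gamma/3$ and $V=U^\alpha$. Multiplying Eq. (7) by $U^{\alpha-1}$ gives the equivalent semilinear equation

$$
kV-\frac3{2\alpha}\mathcal SV=\sigma V^{1-1/\alpha}. \tag{B1}
$$

Its right-hand side is nonincreasing in $V>0$, so the comparison principle applies.

Let $\Omega$ be the torus or a ball in $\mathbb R^N$. In the latter case, impose $U=\varepsilon/k$ on $\partial\Omega$. The constants $U=\varepsilon/k$ and $U=\sup_\Omega\sigma/k$ give a subsolution and a supersolution of Eq. (B1). Monotone iteration and elliptic regularity [20] yield a smooth solution $U_\Omega$ between them.

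On a ball, $U_\Omega$ attains its minimum at every boundary point, so its outward conormal derivative is nonpositive. In both cases, therefore, $\int_\Omega P\,\mathcal SU_\Omega\,dx\le0$. Integrating Eq. (7) against $P$ gives

$$
\int_\Omega\left(kU_\Omega+\gamma\frac{|\nabla U_\Omega|_B^2}{U_\Omega}\right)P\,dx\le\langle\sigma\rangle . \tag{B2}
$$

This completes the proof on a torus.

On $\mathbb R^N$, the solutions $U_\Omega$ increase with $\Omega$ by comparison. They satisfy $kU_\Omega-\frac32\mathcal SU_\Omega\le\sigma$ and are bounded in $L^1(P)$ by Eq. (B2). The local maximum principle for subsolutions [20, Theorem 9.20] makes them uniformly bounded on compact sets. Interior estimates for Eq. (B1) then give locally smooth convergence to a solution on $\mathbb R^N$. Fatou's lemma applied to Eq. (B2) gives Eq. (8). ∎

## Appendix C: Proof of Lemma 2

Let $\Omega$ be as in Appendix B, and put $a=q(q-1)/4$. For the original dynamics started at $x$, let $h(t,x)$ be the expectation of $e^{qM_t-q[M]_t/2}$ restricted to paths that stay in $\Omega$ up to time $t$. Girsanov's theorem and the Feynman–Kac formula give

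$$
\begin{aligned}
\partial_th&=\mathcal Lh+qG^\top B\nabla h+a|G|_B^2h\\
&=\frac{\nabla\cdot(P\rho^qB\nabla h)}{P\rho^q}+\Big(1-q+\frac q\rho\Big)\nu\cdot\nabla h+a|G|_B^2h,
\end{aligned} \tag{C1}
$$

with $h(0,\cdot)=1$ in $\Omega$ and $h=0$ on $\partial\Omega$. We extend $h$ by zero and estimate $E(t)=\langle\rho^qh^2\rangle$.

Multiply Eq. (C1) by $P\rho^qh$ and integrate. Since $\nabla\cdot(P\nu)=0$, the transport term contributes

$$
\frac12\big\langle[(1-q)\rho^q+q\rho^{q-1}]\,\nu\cdot\nabla h^2\big\rangle=-2a\Big\langle\rho^qh^2\Big(\frac1\rho-1\Big)\nu\cdot\nabla\ln\rho\Big\rangle .
$$

This cancels the contribution of the cross term in

$$
|G|_B^2=|\nabla\ln\rho|_B^2+2\Big(\frac1\rho-1\Big)\nu\cdot\nabla\ln\rho+\frac{\nu^\top B^{-1}\nu}{U},
$$

where we used $1/\rho-1=U^{-1/2}$.

Write $g=\nabla\ln U$. Then $\nabla\ln\rho=\eta g$, with $\eta=(1-\rho)/2\in(0,1/2)$. We obtain

$$
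\frac12E'\le\Big\langle\rho^q\Big[-|\nabla h|_B^2+ah^2\Big(\eta^2|g|_B^2+\frac\sigma U\Big)\Big]\Big\rangle . \tag{C2}
$$

By Eq. (7),

$$
\frac\sigma U=k-\frac32\frac{\mathcal SU}{U}+\gamma|g|_B^2 .
$$

Integration by parts gives

$$
-\Big\langle\rho^qh^2\frac{\mathcal SU}U\Big\rangle=\big\langle\rho^q\big[2h\,g^\top B\nabla h+(q\eta-1)h^2|g|_B^2\big]\big\rangle .
$$

Insert these two identities into Eq. (C2), and use

$$
-|\nabla h|_B^2+3ah\,g^\top B\nabla h\le\tfrac94a^2h^2|g|_B^2 .
$$

The result is

$$
\frac12E'\le akE+a\Big\langle\rho^qh^2|g|_B^2\Big[\frac94a+\eta^2+\frac32(q\eta-1)+\gamma\Big]\Big\rangle .
$$

Since $0<\eta<1/2$, the square bracket is at most

$$
\frac9{16}q(q-1)+\frac34q+\gamma-\frac54 .
$$

This expression increases with $q\ge1$. It equals $0$ at $(\gamma,q)=(0,4/3)$ and $-3/256$ at $(3/8,13/12)$. In both cases of the lemma we thus have $E'\le2akE$, and so $E(T)\le\langle\rho^q\rangle e^{2akT}$.

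The Cauchy–Schwarz inequality and Eq. (9) now give

$$
\begin{aligned}
\big\langle Z_T^q\,\mathbf 1_{\{x_t\in\Omega\text{ for all }t\le T\}}\big\rangle
&=(1+\theta)^q\langle\rho^qh(T,\cdot)\rangle\\
&\le(1+\theta)^q\langle\rho^q\rangle^{1/2}E(T)^{1/2}\\
&\le\langle r^q\rangle e^{akT}\le e^{akT}.
\end{aligned}
$$

On $\mathbb R^N$, let the ball grow and use monotone convergence. Since $akT=q(q-1)\theta^2\Sigma/4$, this proves Eq. (11). ∎
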